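# The Statistical Price of Biased Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unbiased stochastic gradients of variance $\sigma^2$, minimizing a $\mu$-strongly convex function to accuracy $\varepsilon$ takes $\Theta(\sigma^2/(\mu\varepsilon))$ samples. With biased gradients, the guarantee for SGD is larger by the condition number $\kappa$. We determine how much of this loss is unavoidable. If the bias is at most $\alpha\|\nabla f(x)\|$, with $\alpha\le 1/2$, then for small $\varepsilon$ the minimax sample complexity over all randomized algorithms is, up to absolute constant factors,
$$\kappa^{\Theta(1/\ln(1/\alpha))}\cdot\frac{\sigma^2}{\mu\varepsilon}.$$
For smooth convex functions and small $\alpha$ it is $\varepsilon^{-2-\Theta(1/\ln(1/\alpha))}$. Thus every fixed relative bias rules out the classical $\varepsilon^{-2}$ rate, while a new method approaches its exponent as the bias decreases. Under the weaker Biased ABC assumption the answer changes: the whole factor $\kappa$ is necessary, and SGD is optimal.

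## 1 Introduction

Stochastic gradient descent (SGD), the iteration $x^{t+1}=x^t-\gamma g(x^t)$, is statistically optimal for convex problems when the estimator $g$ is unbiased (Nemirovsky and Yudin, 1983). Many estimators in use are biased, and a substantial literature shows that SGD still converges with them. Demidovich et al. (2023) organized its assumptions into a single hierarchy. These analyses concern one algorithm, however, and do not say how many samples bias forces us to spend.

We study this question for the problem
$$\min_{x\in\mathbb R^d}f(x).$$

**Assumption 1.** The function $f$ is convex and $L$-smooth, and has a minimizer $x^*$ with value $f^*$.

**Assumption 2 (Relative bias).** For some $\alpha\in(0,1)$, $M\ge0$, $\sigma>0$ and all $x$,
$$\|\mathbb E g(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|,\qquad \mathbb E\|g(x)-\mathbb Eg(x)\|^2\le M\|\nabla f(x)\|^2+\sigma^2 .$$

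An algorithm knows the parameters of the problem class. It chooses points adaptively, receives a fresh sample of $g$ at each, and may be randomized. It *reaches accuracy $\varepsilon$* if its output satisfies $\mathbb Ef(\hat x)-f^*\le\varepsilon$. Its *sample complexity* is its worst-case expected number of samples, with no restriction on $d$.

In the convex case we assume $\|x^0-x^*\|\le R$. In the $\mu$-strongly convex case we assume $f(x^0)-f^*\le\delta^0$ and put $\kappa=L/\mu$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 2 Sources of relative bias

Assumption 2 holds when an unbiased estimator of bounded variance is multiplied by a symmetric preconditioner $P(x)$ with spectrum in $[1-\alpha,1+\alpha]$. It also holds when a gradient is compressed contractively, or computed to a relative tolerance, and is then corrupted by channel or privacy noise.

Such a bias vanishes at $x^*$, so one might expect it to be statistically harmless. The difficulty is that noise keeps the iterates off the floor of a narrow valley. On the walls the gradient is large, and an $\alpha$-fraction of it can conceal the gentle slope along the floor.

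## 3 Contributions

- **Bias has a polynomial price.** Every algorithm loses a factor $\kappa^{\Omega(1/\ln(1/\alpha))}$ against the unbiased rate (Theorem 2).
- **A method whose exponent has the optimal order.** Algorithm 1 loses only $\kappa^{O(1/\ln(1/\alpha))}$ (Theorem 1). Consequently, as $\kappa\to\infty$, bias costs a bounded factor if and only if $\alpha\le\kappa^{-\Omega(1)}$.
- **The complexity of Biased ABC.** Under that assumption, no algorithm improves the noise term of SGD on strongly convex functions (Theorem 3).

## 4 Existing models and known rates

Assumption 2 is the bias-noise model of Ajalloeian and Stich (2020) without its absolute bias term. It is also equivalent, up to scaling, to the following model.

**Assumption 3 (Bottou et al., 2018).** The variance is bounded as in Assumption 2, and for some $0<q\le u$,
$$\langle\nabla f,\mathbb Eg\rangle\ge q\|\nabla f\|^2,\qquad\|\mathbb Eg\|\le u\|\nabla f\|.$$

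Indeed, $(q/u^2)g$ has relative bias at most $\sqrt{1-q^2/u^2}$. Conversely, Assumption 2 gives $q=1-\alpha$ and $u=1+\alpha$. Both models are contained in the next one.

**Assumption 4 (Biased ABC; Demidovich et al., 2023).** For some $A,B,C,c\ge0$ and $b>0$,
$$\langle\nabla f,\mathbb Eg\rangle\ge b\|\nabla f\|^2-c,\qquad \mathbb E\|g\|^2\le2A(f-f^*)+B\|\nabla f\|^2+C .$$

Let $f$ be strongly convex and $c=0$. For $\gamma<\min\{\frac{\mu b}{L(A+\mu B)},\frac1{\mu b}\}$, Theorem 4 of that paper gives
$$\mathbb Ef(x^T)-f^*\le(1-\gamma\mu b)^T\delta^0+\frac{LC\gamma}{2\mu b}.$$
Running SGD in stages that halve the error therefore reaches accuracy $\varepsilon\le\delta^0$ with
$$T\lesssim\kappa\,\frac{C}{b^2\mu\varepsilon}+\Big(1+\frac{L(A+\mu B)}{\mu^2b^2}\Big)\ln\frac{2\delta^0}{\varepsilon}.\tag{1}$$
The same factor $\kappa$ appears in Bottou et al. (2018) and Ajalloeian and Stich (2020). With $\mu\asymp\varepsilon/R^2$ it corresponds to a rate $\varepsilon^{-3}$. Hu et al. (2021) obtain finer bounds for SGD when the bias is small in terms of $\kappa$.

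Work on acceleration under relative errors treats the noiseless case (Vasin et al., 2025; Tyurin et al., 2026; Vasin and Gasnikov, 2026). Shyam and Bullins (2026) prove stochastic lower bounds for nonconvex functions with absolute bias. For convex problems under Assumption 2, we know of no earlier lower bound on the noise term beyond the unbiased one.

## 5 New approach: audited proximal steps

### 5.1 Brief history

Nested regularization was used to make stochastic gradients small by Allen-Zhu (2018) and Foster et al. (2019). Asi et al. (2021) estimate gradients of Moreau envelopes by randomized multilevel Monte Carlo (Rhee and Glynn, 2015). These methods start from unbiased gradients. We borrow both ideas, together with the momentum step of Nesterov (1983).

Our lower bounds use random rotations (Woodworth and Srebro, 2016; Carmon et al., 2020) and probabilistic zero-chains (Arjevani et al., 2023). The recursive hard function in Appendix C is new.

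### 5.2 The method

Fix integers $k\ge2$ and $r\ge1$, and set
$$K=k^2r,\qquad \ell=kr,\qquad q=1-\tfrac1{4K},\qquad m=\lceil20K\ln K\rceil+1 .$$
Let $a_0,\dots,a_{m-1}$ be proportional to $q^{-t}$ and sum to one. Level $h$ has proximal parameter $\tau_h=K^h\tau_0$. Appendix A.4 specifies all parameters.

The procedure Prox receives a center $x$, a guess $z$ for the gradient, and a real sample budget $n>0$. It returns an estimate $G$ of the gradient of the Moreau envelope and an estimate $Y$ of the proximal point.

**Algorithm 1.**

*Prox$(h,x,z,n)$*

1. If $h=0$, let $G$ be the mean of $\lceil n+MK^2\rceil$ samples of $g(x-\tau_0z)$, and return $(G,\,x-\tau_0G)$.
2. Otherwise compute $(G,X,Y)=\mathrm{Sweep}(h,x,z,n)$.
3. With probability $1/r$, add $r(1-1/\ell)\,\mathrm{Audit}(h,x,z,n)$ to $G$.
4. Return $(G,Y)$.

*Sweep$(h,x,z,n)$*

1. Set $w_0=z$. For $t=0,\dots,m-1$:
   - $x_t=x-(K-1)\tau_{h-1}w_t$;
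   - $(G_t,Y_t)=\mathrm{Prox}(h-1,x_t,w_t,n\sqrt{a_t/K})$;
   - $w_{t+1}=w_t+(G_t-w_t)/(2K)$.
2. Return $\sum_ta_t\,(G_t,x_t,Y_t)$.

*Audit$(h,x,z,n)$*

1. Let $(G',X')$ be the mean of $(G,X)$ over $r$ fresh runs of Sweep$(h,x,z,n)$.
2. Set $y_0=X'$ and $v_0=0$. For $t=0,\dots,\ell-1$:
   - $x_t=y_t+v_t$;
   - $(G_t,Y_t)=\mathrm{Prox}(h-1,x_t,G',n)$;
   - $v_{t+1}=v_t-\frac{\tau_{h-1}}4(G_t-G')$ and $y_{t+1}=y_t+v_{t+1}$.
3. Return $\frac1\ell\sum_tG_t-G'$.

A sweep is cheap, but its noisy subcalls visit points with large gradients and therefore large bias. An audit reproduces nearly the same mean gradient from accurate subcalls. Momentum makes the two results so close that rare audits suffice, and each level costs only an absolute constant factor.

## 6 Sample complexity of biased stochastic optimization

### 6.1 Upper bound under relative bias

**Theorem 1.** There are absolute constants $\alpha_0,C_0>0$ with the following property. Let Assumptions 1 and 2 hold with $\alpha\le\alpha_0$, and put $s=C_0/\ln(1/\alpha)$.

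(i) If $\varepsilon\le LR^2$, Algorithm 1 reaches accuracy $\varepsilon$ with sample complexity
$$\lesssim\Big(\frac{LR^2}{\varepsilon}\Big)^{s}\frac{\sigma^2R^2}{\varepsilon^2}+(1+M)\Big(\frac{LR^2}\varepsilon\Big)^2 .$$

(ii) If $f$ is $\mu$-strongly convex and $\varepsilon\le\delta^0$, Algorithm 1 with restarts reaches accuracy $\varepsilon$ with sample complexity
$$\lesssim\kappa^{s}\frac{\sigma^2}{\mu\varepsilon}+(1+M)\kappa^2\ln\frac{2\delta^0}\varepsilon .$$

### 6.2 Lower bound under relative bias

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Let $0<\alpha\le1/2$ and $s'=c_0/\ln(1/\alpha)$. Under Assumptions 1 and 2, even with $M=0$, every algorithm that reaches accuracy $\varepsilon$ has sample complexity

(i) $\gtrsim(LR^2/\varepsilon)^{s'}\,\sigma^2R^2/\varepsilon^2$ in the convex case, if $\varepsilon\le LR^2/34$;

(ii) $\gtrsim\kappa^{s'}\sigma^2/(\mu\varepsilon)$ in the strongly convex case, if $\varepsilon\le\delta^0/17$.

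Combining the two theorems, and using (1) for $\alpha_0<\alpha\le1/2$, gives the main result.

**Corollary 1.** For all $0<\alpha\le1/2$, $\kappa\ge1$ and sufficiently small $\varepsilon$, the minimax sample complexity $T(\varepsilon)$ in the strongly convex case satisfies
$$\kappa^{c_0/\ln(1/\alpha)}\ \lesssim\ \frac{\mu\varepsilon}{\sigma^2}\,T(\varepsilon)\ \lesssim\ \kappa^{C_0'/\ln(1/\alpha)},$$
where $C_0'$ is an absolute constant.

### 6.3 The Biased ABC class

**Theorem 3.** There is an absolute constant $c_1>0$ with the following property. Let $\kappa\ge40$, $B\ge2b^2$ and $\varepsilon\le\min\{\delta^0/24,\ c_1C/(b^2L)\}$. For $L$-smooth, $\mu$-strongly convex functions under Assumption 4, even with $A=c=0$, every algorithm that reaches accuracy $\varepsilon$ has sample complexity
$$\gtrsim\kappa\,\frac{C}{b^2\mu\varepsilon}.$$

This matches (1) as $\varepsilon\to0$. The table lists the factor multiplying $\sigma^2/(\mu\varepsilon)$, with $\sigma^2=C/b^2$ in the last row.

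| Estimator | SGD guarantee | Minimax factor |
|---|---|---|
| Unbiased | $1$ | $1$ (classical) |
| Relative bias $\alpha\le1/2$ | $\kappa$ | $\kappa^{\Theta(1/\ln(1/\alpha))}$ (Corollary 1) |
| Biased ABC, $c=0$ | $\kappa$ | $\kappa$ (Theorem 3) |

We determine the exponent in the middle row only up to an absolute factor. The constants are far from practical, and the noise-free terms in Theorem 1 are not optimized.

## Appendix A. Proof of Theorem 1

Auxiliary notation is local to each appendix.

### A.1 Notation

Write $\phi^\dagger$ for the convex conjugate of $\phi$, and let
$$f_\tau(x)=\min_y\Big\{f(y)+\frac{\|y-x\|^2}{2\tau}\Big\}.$$
This function is convex and $1/\tau$-smooth. Moreover, $(f_\tau)_\lambda=f_{\tau+\lambda}$ and $f_\tau^\dagger=f^\dagger+\frac\tau2\|\cdot\|^2$. The duality gap
$$\Gamma_\tau(x;y,u)=f(y)+f^\dagger(u)-\langle u,y\rangle+\frac{\|y+\tau u-x\|^2}{2\tau}$$
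is the sum of a primal part and a dual part:
$$f(y)+\frac{\|y-x\|^2}{2\tau}-f_\tau(x)\ge0,\qquad f_\tau(x)+f_\tau^\dagger(u)-\langle u,x\rangle\ge\frac\tau2\|u-\nabla f_\tau(x)\|^2.\tag{2}$$

A *call* is a tuple $\omega=(h,x,z,n)$. For $h\ge1$, its *random child* $\omega'$ is chosen as follows:

- with probability $a_t/\ell$, it is subcall $t$ in a run of Sweep$(\omega)$;
- with probability $(1-1/\ell)/\ell$, it is subcall $t$ in step 2 of a run of Audit$(\omega)$.

Taking random children repeatedly leads to a level-zero call, and hence to a random query point $\mathbf y$. With $\operatorname{bias}(y)=\mathbb Eg(y)-\nabla f(y)$, define
$$u(\omega)=\mathbb E\nabla f(\mathbf y),\qquad e(\omega)=\mathbb E\operatorname{bias}(\mathbf y).$$
Both are martingales along the chain of random children.

Let $(G,Y)$ be the output of $\omega$. The vector $G'$ in an audit has the same mean as the first output of a sweep. Induction on $h$ therefore gives
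$$\mathbb EG=u(\omega)+e(\omega).$$
Define
$$S(\omega)=\mathbb E\|G-\mathbb EG\|^2+\tau_h^{-1}\,\mathbb E\,\Gamma_{\tau_h}\big(x-\tau_he(\omega);Y,u(\omega)\big),\qquad Z(\omega)=\|z-\mathbb EG\|^2,$$
$$N(\omega)=\mathbb E\|u(\omega')-u(\omega)\|^2,\qquad W(\omega)=\mathbb E\|e(\omega')-e(\omega)\|^2 .$$
These are finite, because the recursion is finite, its updates are linear, and $\mathbb E\|g(y)\|^2$ and $f^\dagger(\nabla f(y))$ grow at most quadratically. Removing the shift of the center gives
$$\mathbb E\,\Gamma_{\tau_h}(x;Y,u(\omega))\le\tau_h\big(2S(\omega)+\|e(\omega)\|^2\big).\tag{3}$$

### A.2 Key lemma

The next lemma charges each level only for the *variance* of the bias at that level. This is what allows recursion of unbounded depth.

**Lemma 1.** There is an absolute constant $C_1$ such that, whenever $K\ge C_1$ and $h\ge1$,
$$S(\omega)\le C_1\mathcal B(\omega),\qquad N(\omega)+\mathbb EZ(\omega')\le C_1K\,\mathcal B(\omega),$$
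where
$$\mathcal B(\omega)=\frac{\mathbb ES(\omega')}k+K^2W(\omega)+K^{-4}Z(\omega).$$

**Proof.** *Normalization.* Rescale so that $\tau_{h-1}=1$. Add $\langle e(\omega),\cdot\rangle$ to $f$ while keeping $g$ fixed. This adds $e(\omega)$ to every $u$ and subtracts it from every $e$. It changes neither the algorithm nor $S,Z,N,W$, so we may assume $e(\omega)=0$.

Let $\phi=f_1$ and $\lambda=K-1$. Let $x^\circ$ minimize $\phi+\|\cdot-x\|^2/(2\lambda)$, and put $u^\circ=\nabla\phi(x^\circ)=(x-x^\circ)/\lambda$. Define
$$\psi(v)=\phi(x^\circ+v)-\phi(x^\circ)-\langle u^\circ,v\rangle .$$
From now on, measure points from $x^\circ$, and measure gradients, their estimates and their guesses from $u^\circ$. Then $\psi\ge0$ and $\psi^\dagger(u)\ge\|u\|^2/2$. In a sweep, $x_t=-\lambda w_t$.

Let $u_t,e_t,S_t$ be the quantities attached to subcall $t$. They are determined by the past. By (2) and (3),
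$$G_t=u_t+e_t+\xi_t,\qquad\mathbb E_t\xi_t=0,\qquad\mathbb E_t\|\xi_t\|^2\le S_t,$$
$$\psi(x_t)+\psi^\dagger(u_t)-\langle u_t,x_t\rangle\le\gamma_t:=2S_t+\|e_t\|^2.\tag{4}$$
The conditional expectation of the subcall's primal gap is also at most $\gamma_t$.

Put
$$\mathcal A=\frac{\mathbb ES(\omega')}k+K^2W(\omega)+K^{-4}\|z\|^2.$$
Since $\ell=K/k\ge2$, the definition of $\omega'$ gives
$$\text{sweep: }\ \sum_ta_t\mathbb E\big(S_t+K^2\|e_t\|^2\big)\le K\mathcal A,\qquad\text{audit: }\ \sum_t\mathbb E\big(S_t+K^2\|e_t\|^2\big)\le2K\mathcal A.\tag{5}$$

*The sweep.* Let $\theta=1/(2K)$ and $\eta=\lambda\theta\in[1/4,1/2]$. Then $x_{t+1}=(1-\theta)x_t-\eta G_t$, and Young's inequality gives
$$\mathbb E_t\|x_{t+1}\|^2\le(1-\theta)\|x_t\|^2-2\eta\langle u_t,x_t\rangle+\frac{\eta^2}{1-\theta}\|u_t\|^2+\frac{\eta^2}\theta\|e_t\|^2+\eta^2S_t .$$
As $\eta/(1-\theta)\le1/2$, the third term is at most $\eta\psi^\dagger(u_t)$. With $\Lambda_t=\|x_t\|^2/K+\psi(x_t)+\psi^\dagger(u_t)$, inequality (4) yields
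$$\mathbb E_t\|x_{t+1}\|^2\le q\|x_t\|^2-\tfrac14\Lambda_t+3S_t+K\|e_t\|^2 .$$
Multiply by $a_t$ and sum. The weights satisfy $qa_t=a_{t-1}$, $a_0\le K^{-5}$ and $\frac1{4K}\le a_{m-1}\le\frac1{2K}$. Hence (5) gives
$$\frac{\mathbb E\|x_m\|^2}K+\sum_ta_t\mathbb E\Lambda_t\lesssim K\mathcal A.\tag{6}$$

Let $(G^{\rm sw},X,Y)$ be the output of the sweep. Summation by parts gives
$$G^{\rm sw}=\frac{a_{m-1}w_m-qa_0z}\theta+\frac12\sum_ta_tw_t .$$
Put $\bar u=\sum_ta_t\mathbb Eu_t$. By (5), $\|\mathbb EG^{\rm sw}-\bar u\|^2\le\mathcal A/K$. By (6) and convexity,
$$\mathbb E\|G^{\rm sw}\|^2+\|\bar u\|^2+\frac{\mathbb E\|X\|^2}{K^2}\lesssim\mathcal A,\qquad\mathbb E\psi(X)+\psi^\dagger(\bar u)\lesssim K\mathcal A.\tag{7}$$

*The audit.* Now let $t$ index step 2 of the audit. Define
$$\chi(v)=\psi(v)+\psi^\dagger(\bar u)-\langle\bar u,v\rangle\ge0 .$$
By (7), $\mathbb E\chi(X')\lesssim K\mathcal A$. Write
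$$G_t-G'=d_t+\zeta_t+\xi_t,\qquad d_t=u_t-\bar u,\qquad\zeta_t=e_t+\bar u-G'.$$
The $r$ sweeps are independent, so $\mathbb E\|G'-\bar u\|^2\lesssim\mathcal A/r$. Since $\ell^2=Kr$, this and (5) give
$$\ell\sum_t\mathbb E\|\zeta_t\|^2\lesssim K\mathcal A.\tag{8}$$

By (2) and (4), $d_t$ is a $\gamma_t$-subgradient of $\chi$ at $x_t$, and $\|d_t-\nabla\chi(x_t)\|^2\le2\gamma_t$. Let $\Delta_t=v_{t+1}-v_t=y_{t+1}-x_t$. Smoothness and then the subgradient inequality give
$$\chi(y_{t+1})\le\chi(x_t)+\langle d_t,\Delta_t\rangle+\|\Delta_t\|^2+\gamma_t\le\chi(y_t)+\langle d_t,v_t+\Delta_t\rangle+\|\Delta_t\|^2+2\gamma_t .$$
Substitute $d_t=-4\Delta_t-\zeta_t-\xi_t$. The energy $\mathcal E_t=\chi(y_t)+2\|v_t\|^2$ then satisfies
$$\mathcal E_{t+1}\le\mathcal E_t+2\gamma_t-\langle\zeta_t+\xi_t,v_t\rangle+\tfrac14\|\zeta_t+\xi_t\|^2 .$$
Therefore
$$\mathbb E_t\mathcal E_{t+1}\le(1+1/\ell)\mathcal E_t+2\gamma_t+S_t+\ell\|\zeta_t\|^2.$$
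By (5) and (8), for all $t\le\ell$,
$$\mathbb E\|v_t\|^2\lesssim K\mathcal A.\tag{9}$$

The audit returns $-4v_\ell/\ell$, whose second moment is $\lesssim K\mathcal A/\ell^2=\mathcal A/r$. It is used with probability $1/r$ and weight at most $r$. Hence the final output $G$ of the call satisfies
$$\|u(\omega)\|^2\le\mathbb E\|G\|^2\lesssim\mathcal A.\tag{10}$$

We also need the dual values along the audit. By (4) and Fenchel's inequality,
$$\psi^\dagger(u_t)\le\langle d_t,x_t\rangle+\psi^\dagger(\bar u)+\gamma_t.$$
By (7) and (9), $\mathbb E\|x_t\|^2\lesssim\ell^2K\mathcal A$. Summing by parts and using $x_t-x_{t-1}=2v_t-v_{t-1}$,
$$\sum_t\mathbb E\langle d_t,x_t\rangle=4\sum_{t=1}^{\ell-1}\mathbb E\langle v_t,2v_t-v_{t-1}\rangle-4\mathbb E\langle v_\ell,x_{\ell-1}\rangle-\sum_t\mathbb E\langle\zeta_t,x_t\rangle\lesssim\ell K\mathcal A .$$
The last step uses (8), (9) and Cauchy–Schwarz. Together with (5), (6) and (7), this proves
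$$\mathbb E\,\psi^\dagger(u(\omega'))\lesssim K\mathcal A.\tag{11}$$

*Conclusion.* The dual gap of the call is $\psi^\dagger(u(\omega))+\frac\lambda2\|u(\omega)\|^2$. By (10), (11) and Jensen's inequality, it is $\lesssim K\mathcal A$.

For the primal gap, use convexity and
$$\frac{\|Y_t-x\|^2}K\le\|Y_t-x_t\|^2+\frac{\|x_t-x\|^2}\lambda$$
along the sweep. The expected primal gap is at most
$$\sum_ta_t\mathbb E\Big[\gamma_t+\psi(x_t)+\frac{\|x_t\|^2}{2\lambda}\Big]\lesssim K\mathcal A .$$
Since $\tau_h=K$, these bounds and (10) give $S(\omega)\lesssim\mathcal A$.

Next, (11) gives $N(\omega)\le\mathbb E\|u(\omega')\|^2\lesssim K\mathcal A$. The guess passed to $\omega'$ is some $w_t$ or $G'$, and has second moment $\lesssim\mathcal A$. Also $\mathbb E\|e(\omega')\|^2\le\mathcal A$. Thus $\mathbb EZ(\omega')\lesssim K\mathcal A$.

Finally, (10) gives $\|z\|^2\lesssim Z(\omega)+\mathcal A$. For large $K$ this implies $\mathcal A\lesssim\mathcal B(\omega)$. None of the hidden constants depends on $k$ or $r$. ∎

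### A.3 Summing over the levels

Fix $k=\lceil4C_1\rceil+2$.

**Lemma 2.** Let $K$ exceed a sufficiently large absolute constant, and suppose $\alpha\le K^{-2}$ and $L\tau_0\le K^{-2}$. Let $H\ge1$ and $\tau=\tau_H$. Then the output of Prox$(H,x,0,n)$ satisfies
$$\mathbb Ef(Y)-f^*\le\frac{\|x-x^*\|^2}\tau+C_2\,\frac{\tau\sigma^2(6k+1)^H}n$$
for an absolute constant $C_2$. The expected number of samples is at most
$$(k+12)^Hn+(1+MK^2)(2m+k)^H .$$

**Proof.** We have $\sum_t\sqrt{a_t}\le\sqrt{a_{m-1}}/(1-\sqrt q)\le6\sqrt K$. In expectation, a call runs two sweeps and $\ell/r=k$ further subcalls. It therefore makes $2m+k$ subcalls with total budget at most $(k+12)n$, both in expectation. This proves the sample bound.

Let $\omega_H,\dots,\omega_0$ be the chain of random children, with budgets $n_H,\dots,n_0$. Each step multiplies the expected reciprocal budget by at most
$$1+\frac1\ell\sum_t\sqrt{a_tK}\le6k+1.$$
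Hence $\nu:=\sigma^2\,\mathbb E[1/n_0]\le\sigma^2(6k+1)^H/n$.

Put
$$\Sigma=\sum_{h=1}^H\mathbb E\mathcal B(\omega_h),\qquad Q=\mathbb E\|\nabla f(\mathbf y)\|^2,\qquad u=u(\omega_H),\qquad e=e(\omega_H).$$
Martingale increments are orthogonal. Lemma 1 and Assumption 2 therefore give
$$Q+\sum_{h<H}\mathbb EZ(\omega_h)\le\|u\|^2+C_1K\Sigma,\qquad\|e\|^2+\sum_{h\ge1}\mathbb EW(\omega_h)\le\alpha^2Q\le K^{-4}Q.\tag{12}$$
Also $Z(\omega_H)=\|u+e\|^2\le4Q$.

Consider a level-zero call with query point $y$. The variance $V$ of its estimate satisfies $V\le\sigma^2/n_0+K^{-2}\|\nabla f(y)\|^2$. Since $Y-y=\tau_0(z-G)$, smoothness gives
$$S(\omega_0)\le\tfrac32V+\tfrac{L\tau_0}2\big(V+Z(\omega_0)\big)\le2V+K^{-2}Z(\omega_0).$$
Insert these bounds into the definition of $\Sigma$, and use $\sum_{h\ge1}\mathbb ES(\omega_h)\le C_1\Sigma$. We obtain
$$\Sigma\le\tfrac14\Sigma+O\big(\nu+K^{-2}Q+K^{-1}\Sigma\big).$$

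By (2) and (3), $\|u-\nabla f_\tau(x)\|^2\le4C_1\Sigma+2\|e\|^2$. With (12), this gives $Q\lesssim\|\nabla f_\tau(x)\|^2+K\Sigma$. For large $K$ we conclude that
$$\Sigma+\|e\|^2\lesssim\nu+K^{-2}\|\nabla f_\tau(x)\|^2 .$$
Now (2) and (3) give $\mathbb Ef(Y)\le f_\tau(x)+\tau(2C_1\Sigma+\|e\|^2)$. It remains to use
$$f_\tau(x)\le f^*+\frac{\|x-x^*\|^2}{2\tau},\qquad\|\nabla f_\tau(x)\|\le\frac{\|x-x^*\|}\tau.\qquad∎$$

### A.4 Choice of parameters

Let $K_*\ge k^2$ be an absolute constant such that, for all $K\ge K_*$, Lemma 2 applies and $2m+k\le K^{5/4}$. Put $\alpha_0=(2K_*)^{-2}$.

Given $\tau$ with $\rho=L\tau\ge1$, let $K$ be the largest multiple of $k^2$ not exceeding $\min\{\alpha^{-1/2},\,2K_*\rho^{1/8}\}$. Set $H=\lceil\log_K\rho\rceil+2$ and $\tau_0=\tau K^{-H}$. The hypotheses of Lemma 2 hold, and
$$H\le11+\frac{4\ln\rho}{\ln(1/\alpha)},\qquad K^2(2m+k)^H\le K^2(K^3\rho)^{5/4}\lesssim\rho^2 .$$
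For any $\epsilon>0$, a suitable $n$ therefore gives $\mathbb Ef(Y)-f^*\le\|x-x^*\|^2/\tau+\epsilon/2$ at expected cost
$$\lesssim\rho^{C_0/\ln(1/\alpha)}\,\frac{\tau\sigma^2}\epsilon+(1+M)\rho^2,\qquad C_0=4\ln\big((6k+1)(k+12)\big).$$

For (i), take $\tau=2R^2/\varepsilon$ and $\epsilon=\varepsilon$.

For (ii), take $\tau=8/\mu$, so that $\|x-x^*\|^2/\tau\le(f(x)-f^*)/4$. Start run $i$ from the previous output, with $\epsilon=2^{-i}\delta^0$. By induction, its expected error is at most $2^{-i}\delta^0$. Stop when this is at most $\varepsilon$, and sum the costs. ∎

## Appendix B. Random rotations

Give each coordinate of $\mathbb R^n$ a *label* in $\{1,\dots,N\}$. Several coordinates may share a label. Write $y_{\le a}$, $y_{=a}$ and $y_{>a}$ for the projections onto the corresponding labels. Let $\operatorname{prog}(y)$ be the largest label of a coordinate with $|y_i|>1/2$, or $0$ if there is none.

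**Lemma 3.** For $U\in\mathbb R^{d\times n}$ with orthonormal columns, consider an estimator
$$g_U(x)=\gamma_0x+U\gamma,$$
where $(\gamma_0,\gamma)$ is a fixed function of $(U^\top x,\|x\|,\xi)$ and $\xi\sim\mathrm{Bernoulli}(p)$. Suppose $\gamma$ is supported on labels at most $\operatorname{prog}(U^\top x)+\xi$, and $\gamma=0$ when $\|x\|>\varrho$.

If $d$ is large enough, then for every algorithm using at most $N/(64p)$ samples in expectation there is a $U$ such that, with probability at least $1/2$,
$$\|\hat x\|>\varrho\quad\text{or}\quad\operatorname{prog}(U^\top\hat x)<N .$$

**Proof.** Draw $U$ uniformly, and let $T=\lfloor N/(8p)\rfloor$. With probability at least $7/8$ the algorithm uses at most $T$ samples. Truncate or pad it to $T$ queries $x_1,\dots,x_T$, and call its output $x_{T+1}$. Let $k_t=\xi_1+\dots+\xi_t$. By Markov's inequality, $k_T<N$ with probability at least $7/8$.

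Consider a modified run in which answer $t$ uses $\gamma_{\le k_t}$ in place of $\gamma$. Condition on the Bernoulli variables and the algorithm's coins. After step $t$, expose $U^\top x_t$ and all columns with label at most $k_t$. The exposed data determine $x_{t+1}$.

Let $\mathcal S_t$ be the span of $x_1,\dots,x_t$ and the exposed columns. An orthogonal map fixing $\mathcal S_t$ pointwise preserves the exposed data. Hence the conditional law of $U$ is invariant under such maps.

Let $q_t$ be the normalized component of $x_t$ orthogonal to $\mathcal S_{t-1}$, omitted when it is zero. Invariance gives $\mathbb E\|U^\top q_t\|^2\le n/(d-n-T)$. For large $d$, with probability at least $7/8$,
$$\zeta:=\sum_t\|U^\top q_t\|^2\le\frac1{1+4\varrho^2}.$$

On this event write $x_t=v+Uw$, where $v$ lies in the span of the orthonormal vectors $q_j$ and $w$ is supported on labels at most $k_{t-1}$. Then $\|U^\top v\|^2\le\zeta\|v\|^2$, and so $\|x_t\|^2\ge(1-\zeta)\|v\|^2$. If $\|x_t\|\le\varrho$, every coordinate of $U^\top x_t$ with label above $k_{t-1}$ has magnitude at most $\varrho\sqrt{\zeta/(1-\zeta)}\le1/2$.

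Thus the modification never changes an answer, and the output has norm above $\varrho$ or progress at most $k_T$. A union bound and averaging over $U$ finish the proof. ∎

## Appendix C. Proof of Theorem 2

The hard function consists of $J$ chains whose contributions add up at the optimum. Until the chains are explored, a query receives a strong signal about new coordinates from only one of them at a time. The remaining slope lies along an extra coordinate, which the bias hides. This costs a constant factor, and the factors multiply when each link is replaced by a copy of the whole construction.

Put
$$J=25,\qquad m=\lceil10J^3/\alpha^2\rceil\le\alpha^{-20},\qquad D=m^{3J}.$$

### C.1 One level

Let $\rho_i=m^{3(J-i)}$ and $d_i=m\rho_i$. For $z\in\mathbb R^{J\times m}$, let $A_i$ be the largest of the numbers $z_{it}-td_i$, $1\le t\le m$. Let $B_i$ be the mean of the five largest. For $s\in\mathbb R$ define
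$$\Psi(z,s)=\max_{1\le j\le J}\Psi_j,\qquad\Psi_j=\frac1J\Big(\sum_{i<j}(B_i+\rho_i)+A_j+(J-j)s\Big).$$
This is a maximum of affine functions whose gradients are probability vectors. If all its arguments are at most $1$, then $A_i\le0$ and $B_i+\rho_i\le0$, so $\Psi\le1$.

**Lemma 4.** Fix $t\in\{1,\dots,m\}$. Suppose $|s|\le1$, all entries of $z$ are at most $1$, and those in columns $t,\dots,m$ are at least $-1$. Then $\Psi(z,s)\ge-D$, and every $(\pi,\pi_0)\in\partial\Psi(z,s)$ satisfies
$$\pi_{it'}=0\ \ (t'>t),\qquad\sum_i\pi_{it}^2\le\frac2{J^2},\qquad\pi_0^2\le5J^3\sum_{i,t'}\pi_{it'}^2 .$$

**Proof.** We have $-2md_i\le A_i\le0$, so $\Psi\ge\Psi_1\ge-D$.

An active affine piece selects an index $j$ with $\Psi_j=\Psi$, five largest entries in each row $i<j$, and one largest entry in row $j$. After subtracting the offsets, an entry of row $i$ beyond column $t$ is at most $A_i+2-d_i$. It is therefore not a largest entry.

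If such an entry were among the five selected in a row $i<j$, then $A_i-B_i\ge(d_i-2)/5>2J\rho_i$. But $\Psi_j\ge\Psi_i$ gives $A_i-B_i\le\rho_i+J$, a contradiction. This proves the first claim.

In column $t$, the gradient of the piece has at most one entry $1/J$, and all other entries are at most $1/(5J)$. Their squares sum to at most $2/J^2$. The second claim follows by convexity.

If $j<J$ is active, then $\Psi_j\ge\Psi_{j+1}$ gives
$$A_j-B_j\ge\rho_j-2md_{j+1}-1>0 .$$
So row $j$ has fewer than five maximizers. Let $\mathcal M$ collect the maximizers of all active rows $j<J$, so that $|\mathcal M|\le5J$. A piece with $j<J$ puts mass at least $1/J$ on $\mathcal M$, and a piece with $j=J$ has $\pi_0=0$. Hence $\pi_0\le J\pi(\mathcal M)$ for every subgradient. Cauchy–Schwarz gives the third claim. ∎

### C.2 The recursion

Put
$$R_h^2=(4Jm)^h,\qquad G_h^2=(3/J^2)^h,\qquad w_h=\frac1{\sqrt m\,R_{h-1}}.$$
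Let $F_0(y)=y$, on one coordinate with label $1$. The function $F_h$ acts on $Jm$ disjoint blocks $y^{it}$ and one more coordinate $s$:
$$F_h=D^{h-1}\,\Psi\Big(\big(F_{h-1}(y^{it})/D^{h-1}\big)_{i,t},\ \ w_hs/D^{h-1}\Big).$$
A coordinate with label $a$ inside block $(i,t)$ receives label $(t-1)m^{h-1}+a$. The coordinate $s$ receives label $m^h$.

Call $y$ *$a$-tame* if all its coordinates are at most $1$ and those with label above $a$ are at least $-1$.

**Lemma 5.** The function $F_h$ is convex and has the following properties.

(a) Every subgradient $u$ satisfies $u\ge0$ and $\|u\|_1\le1$. If all coordinates of $y$ are at most $1$, then $F_h(y)\le D^h$.

(b) There is a vector $v_h\ge0$ with $\|v_h\|\le R_h$ and $F_h(y+cv_h)=F_h(y)+c$ for all $y$ and $c$.

(c) If $y$ is $a$-tame with $0\le a<m^h$, then $F_h(y)\ge-D^h$, and every $u\in\partial F_h(y)$ satisfies
$$\|u_{=a+1}\|\le G_h,\qquad\|u_{>a+1}\|^2\le\alpha^2\big(\|u\|^2-R_h^{-2}\big).$$

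**Proof.** The case $h=0$ is immediate. Since $\Psi$ is convex and nondecreasing, $F_h$ is convex. Its subgradients have the form
$$u=\big((\pi_{it}u^{it})_{i,t},\ \pi_0w_h\big),\qquad(\pi,\pi_0)\in\partial\Psi,\quad u^{it}\in\partial F_{h-1}(y^{it}).$$
This and the upper bound on $\Psi$ give (a).

For (b), put $v_{h-1}$ in every block and $1/w_h$ in the last coordinate. The squared norm is at most $(J+1)mR_{h-1}^2\le R_h^2$. Note that (b) forces every subgradient of $F_h$ to have norm at least $1/R_h$.

For (c), write $a=(t-1)m^{h-1}+a'$ with $0\le a'<m^{h-1}$. The blocks in column $t$ are $a'$-tame, and later blocks are $0$-tame. By induction Lemma 4 applies. It gives $F_h(y)\ge-D^h$ and
$$\|u_{=a+1}\|^2\le\frac2{J^2}G_{h-1}^2+w_h^2\le G_h^2 .$$

Let $P=\sum_{i,t'}\pi_{it'}^2$. Blocks after column $t$ have weight zero. Blocks before it have no label above $a$, and their subgradients have norm at least $1/R_{h-1}$. Applying the induction hypothesis in column $t$, we obtain
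$$\alpha^2\|u\|^2-\|u_{>a+1}\|^2\ge\frac{\alpha^2P}{R_{h-1}^2}-\pi_0^2w_h^2\ge\frac P{R_{h-1}^2}\Big(\alpha^2-\frac{5J^3}m\Big)\ge\frac{\alpha^2P}{2R_{h-1}^2}.$$
Finally, $(\pi,\pi_0)$ is a probability vector, so
$$1\le\big(\sqrt{Jm}+\sqrt{5J^3}\big)\sqrt P\le\sqrt{2JmP}.$$
Thus $P\ge1/(2Jm)$, which proves (c). ∎

### C.3 The function and the estimator

Fix $h\ge1$. Let $n$ be the number of variables of $F_h$, and put
$$N=m^h,\qquad E=D^h,\qquad\mu=\frac1{16ER_h^2}.$$
Let $\hat F$ be the Moreau envelope of $\max\{F_h,-16E\}$ with parameter $1/2$. Define
$$V(y)=\frac1\alpha\sum_i\int_0^{y_i}\min\{(2t-1)_+,1\}\,dt,\qquad f(x)=\hat F(U^\top x)+V(U^\top x)+\frac\mu2\|x\|^2 .$$
The function $f$ is $\mu$-strongly convex and $(4/\alpha)$-smooth. Its condition number is at most
$$\frac{64}\alpha(4JmD)^h\le m^{78h}\le\alpha^{-1560h}.\tag{13}$$

Write $y=U^\top x$, $u=\nabla\hat F(y)$ and $a=\operatorname{prog}(y)$. The vector $u$ is a subgradient of $\max\{F_h,-16E\}$ at $y'=y-u/2$. In particular, $u\ge0$ and $\|u\|\le1$.

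Put $\Xi=1+\sqrt n/\alpha$, $\varrho=2\Xi/(\alpha\mu)$ and $p=\min\{1,G_h^2/\sigma^2\}$. Define the estimator by three cases.

1. If $\|x\|>\varrho$, let $g=\mu x$. The error is at most $\Xi$, while $\|\nabla f(x)\|\ge\mu\varrho-\Xi\ge\Xi/\alpha$.
2. Otherwise, if some $y_i>1$, let $g=\mu x+U\nabla V(y)$. The error is at most $1$, while coordinate $i$ of $U^\top\nabla f(x)$ is at least $1/\alpha$.
3. Otherwise, let
$$g=\mu x+U\Big(\nabla V(y)+u_{\le a}+\frac\xi p\,u_{=a+1}\Big),\qquad\xi\sim\mathrm{Bernoulli}(p).$$

In case 3 the answer is exact if $a=N$. If $a<N$, then $y'$ is $a$-tame, so $F_h(y')\ge-E$ and $u\in\partial F_h(y')$. The variance is at most $(1-p)G_h^2/p\le\sigma^2$.

To bound the bias in this case, observe that
$$\langle u,y\rangle\ge\langle u,y'\rangle\ge F_h(y')-F_h(0)\ge-2E.$$
Since $\langle u,\nabla V(y)\rangle\ge0$, it follows that
$$\|\nabla f(x)\|^2\ge\|u\|^2+2\langle u,\nabla V(y)+\mu y\rangle\ge\|u\|^2-R_h^{-2}.$$
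Lemma 5(c) now gives $\|u_{>a+1}\|\le\alpha\|\nabla f(x)\|$. Thus Assumption 2 holds everywhere with $M=0$, and $g$ has the form required by Lemma 3.

### C.4 Counting samples

Take $x^0=0$. Evaluating $f$ at $-16E\,Uv_h$ gives $f^*\le-15E+8E=-7E$. Also $f^*\ge-16E$ and $f(0)\le E$. Hence
$$f(0)-f^*\le17E,\qquad\|x^*\|^2\le34E/\mu.\tag{14}$$

If $\operatorname{prog}(y)<N$, the coordinatewise minimum $\min\{y',1\}$ is $(N-1)$-tame. By monotonicity,
$$f(x)\ge F_h(y')\ge F_h(\min\{y',1\})\ge-E.$$
If $\|x\|>\varrho$, strong convexity and $\|\nabla f(0)\|\le1$ give $f(x)\ge f(0)\ge-E$.

In both cases the error is at least $6E$. By Lemma 3, reaching accuracy $E$ requires more than
$$\frac N{64p}\ge\frac{N\sigma^2}{64\,G_h^2}=\Big(\frac J{12}\Big)^h\frac{R_h^2\sigma^2}{64}\ge\frac{2^h}{1024}\cdot\frac{\sigma^2}{\mu E}$$
samples in expectation.

Rescaling the argument and the value of $f$ makes $\mu$ and $E=\varepsilon$ arbitrary. It preserves $\alpha$, the condition number and the ratio $\sigma^2/(\mu E)$. By (13) we may take
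$$h=\Big\lfloor\frac{\ln\kappa}{1560\ln(1/\alpha)}\Big\rfloor .$$
If $h\ge1$, this proves (ii) with $c_0=(\ln2)/1560$.

If $h=0$, then $\kappa^{s'}\le2$, and (ii) is the classical unbiased bound. It follows by testing between the functions $\frac\mu2(x\pm\sqrt{34\varepsilon/\mu})^2$ under Gaussian gradient noise.

For (i), use the same instances with $\mu=34\varepsilon/R^2$. By (14), they satisfy $\|x^*\|\le R$. ∎

## Appendix D. Proof of Theorem 3

*The function.* Let $N$ be the largest perfect square not exceeding $\kappa/40$, so $N\ge\kappa/160$. Rescale so that $\mu=1/(8N)$ and $\varepsilon=N$, and put $\beta=N^{-1/2}$. Coordinate $t$ of $\mathbb R^{2N}$ receives label $\min\{t,N\}$.

Let $\varphi(0)=0$ and $\varphi'(z)=\min\{(z-1)_+,1\}$. Define
$$F(y)=\sum_{t<2N}\varphi(y_t-y_{t+1})-y_1-\beta\sum_ty_t,\qquad f(x)=F(U^\top x)+\frac\mu2\|x\|^2 .$$
The function $f$ is $5$-smooth, so its condition number is at most $40N\le\kappa$.

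Let $y=U^\top x$ and $j_t=\varphi'(y_t-y_{t+1})\in[0,1]$, with $j_0=1$ and $j_{2N}=0$. The gradient $u=\nabla F(y)$ has entries $u_t=j_t-j_{t-1}-\beta$. Thus $\|u\|\le\Xi:=3\sqrt N$. Put
$$v=U^\top\nabla f(x)=u+\mu y,\qquad a=\operatorname{prog}(y),\qquad\varrho=3\Xi/\mu .$$

Suppose $a<N$. Then $j_t=0$ for $t>a$, and so $\|u_{>a}\|\le1+\sqrt2$. For $t>a$ we also have $|\mu y_t|\le\beta\le|u_t|$. Hence
$$\langle v,u_{>a}\rangle\le12,\qquad v_{a+1}\le-j_a.\tag{15}$$

**Claim.** If $a<N$ and $\|v_{\le a}\|<\beta/8$, then $j_a\ge1/4$.

Suppose $j_a<1/4$. We have $\|v_{\le a}\|_1\le1/8$ and $j_{t-1}=j_t-\beta+\mu y_t-v_t$. We show by induction that, for $0\le i\le\min\{a,1/\beta\}$,
$$j_{a-i}\le j_a+\sum_{t=a-i+1}^a|v_t|-\frac{i\beta}2<\frac38-\frac{i\beta}2 .$$
Indeed, $j_t<1$ implies $y_t<y_{t+1}+2$. If the bound holds up to some $i<1/\beta$, then $y_{a-i}\le\frac12+2(i+1)\le4/\beta$. Thus $\mu y_{a-i}\le\beta/2$, which gives the next step. At $i=a$ the bound contradicts $j_0=1$, and at $i=1/\beta$ it contradicts $j_{a-i}\ge0$. This proves the claim.

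*The estimator.* Fix $p\le1/N$.

1. If $\|x\|>\varrho$, let $g=\mu x+2\Xi x/\|x\|$. Then $\langle\nabla f,g-\nabla f\rangle\ge\mu\|x\|\Xi-3\Xi^2\ge0$.
2. If $\|x\|\le\varrho$ and $a=N$, let $g=\nabla f(x)$.
3. Otherwise let $g=\mu x+U(u_{\le a}+w)$, where
$$w=\begin{cases}12\,v_{\le a}/\|v_{\le a}\|^2,&\|v_{\le a}\|\ge\beta/8,\\[2pt]-48\,(\xi/p)\,\mathbf e_{a+1},&\text{otherwise}.\end{cases}$$
Here $\mathbf e_{a+1}$ is a coordinate vector and $\xi\sim\mathrm{Bernoulli}(p)$.

In case 3, the claim and (15) give $\langle v,\mathbb Ew\rangle\ge12\ge\langle v,u_{>a}\rangle$. In all cases, therefore,
$$\langle\nabla f,\mathbb Eg\rangle\ge\|\nabla f\|^2,\qquad\mathbb E\|g-\nabla f\|^2\lesssim N+\frac1p\lesssim\frac1p .$$
So $bg$ satisfies Assumption 4 with $A=c=0$, $B=2b^2$ and $C=C_3b^2/p$, for an absolute constant $C_3$.

Since $\mu\varepsilon=1/8$, the prescribed value of $C$ corresponds to $p=8C_3b^2\mu\varepsilon/C$. The hypothesis $\varepsilon\le c_1C/(b^2L)$ ensures $p\le1/N$ when $c_1$ is small enough.

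*The error.* The initial gap is at most $\|\nabla f(0)\|^2/(2\mu)\le24N\le\delta^0$.

Suppose $\operatorname{prog}(y)<N$, and raise the last $N$ coordinates of $y$ by $\beta/\mu$. No term involving $\varphi$ increases. The remaining terms change by
$$\sum_{t>N}\Big(\beta y_t-\frac{\beta^2}{2\mu}\Big)\le-3N .$$
Thus $f(x)-f^*\ge3N$. The same holds when $\|x\|>\varrho$, because then $f(x)\ge f(0)$.

By Lemma 3, reaching accuracy $\varepsilon=N$ requires more than
$$\frac N{64p}\gtrsim\kappa\,\frac C{b^2\mu\varepsilon}$$
samples in expectation. ∎
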